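\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\w}{\mathbf w}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cJ}{\mathcal J}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\RL}{\mathrm{RL}}
\newcommand{\Duel}{\mathrm{Duel}}
\newcommand{\clip}{\mathrm{clip}}
\allowdisplaybreaks

\title{\bfseries The Price of Trajectory Preferences:\\ Dueling RL over Arbitrary Model Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

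\begin{abstract}
We ask how much more regret an agent must suffer when it learns from preferences between trajectories than when it is handed a Markov reward. Fix any finite class $\cP$ of transition models, with no structural assumption. Suppose that every known reward $r_h(s,a,s')$ can be optimized over $\cP$ with regret $\sqrt{Cn}$ in $n\le T$ episodes. Preferences follow a logistic model whose score is linear in a $d$-dimensional trajectory embedding. If the embedding is a sum over steps, we show that the rate is preserved: dueling RL has regret $\widetilde{\mathcal O}(\sqrt{CT}+d\sqrt{\kappa T})$, where $\kappa$ measures the non-linearity of the link. For general, non-Markovian embeddings we prove the bound $\widetilde{\mathcal O}(C^{3/8}T^{5/8}+d\sqrt{\kappa T})$. The hidden factors are polynomial in the horizon, the score range, $\log|\cA|$, $\log|\cP|$ and $\log T$, and do not involve the number of states. We then show that $C^{3/8}T^{5/8}$ is optimal up to such factors for all $1\le C\le T$. In particular, there are classes on which standard RL has $\widetilde{\mathcal O}(\sqrt n)$ regret for every $n$, while dueling RL has regret $\Omega(T^{5/8})$.
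\end{abstract}

\section{Introduction}

Preference-based reinforcement learning (PbRL) replaces a hand-designed reward by comparisons between trajectories \citep{christiano17}. A person who compares two trajectories judges each as a whole, so the underlying score need not be a sum of per-step rewards. \citet{pacchiano21} formalized this problem as \emph{dueling RL} and proved $\sqrt T$ regret for tabular dynamics. They left open both the treatment of richer state spaces and the fundamental limits of the problem.

Later work has extended their guarantee to one structured family of dynamics after another, each time recovering the $\sqrt T$ rate of standard RL. This suggests a general principle: whenever standard RL has low regret on a class of dynamics, so does dueling RL. We determine how far this principle holds. It holds at the same rate for additive scores. For non-Markovian scores it holds with a loss, which we identify: average regret $\Delta$ becomes $\Delta^{3/4}$.

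\textbf{Problem Setup (informal).} The dynamics belong to a known finite class $\cP$. In each of $T$ rounds the learner runs two policies and sees which trajectory is preferred. Preferences are logistic in the score $\langle\phi(\tau),\w^*\rangle$, with $\phi$ known and $\w^*\in\mathbb R^d$ unknown. The only property of $\cP$ that we use, besides its size, is a number $C$ such that every \emph{known} Markov reward can be optimized with regret $\sqrt{Cn}$ in $n\le T$ episodes. Our contributions are as follows.\footnote{$\widetilde{\mathcal O}$ hides factors polynomial in $H$, the score range, $\log|\cA|$, $\log|\cP|$ and $\log T$. The theorems display them.}

\begin{enumerate}
\item For every class and every embedding, dueling RL has regret $\widetilde{\mathcal O}(C^{3/8}T^{5/8}+d\sqrt{\kappa T})$ (Theorem~\ref{thm:general}).
\item If the embedding is a sum over steps, the regret is $\widetilde{\mathcal O}(\sqrt{CT}+d\sqrt{\kappa T})$ (Theorem~\ref{thm:additive}). So preference feedback alone does not change the exponent.
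\item The term $C^{3/8}T^{5/8}$ cannot be improved, even with $d=1$, two actions, and $H,\log|\cP|=\mathcal O(\log T)$ (Theorem~\ref{thm:lower}). So non-Markovian scores do change the exponent.
\end{enumerate}

\textbf{Related Work.} Regret bounds for trajectory preferences are known for tabular models \citep{novoseller20,pacchiano21}, linear MDPs \citep{wu24} and classes of bounded eluder dimension \citep{chen22human}. \citet{chatterji21} study non-Markovian rewards with one label per episode in tabular models. All of these analyses rely on a specific structure of the dynamics.

The question of whether PbRL is harder than standard RL was posed by \citet{wang23}. They reduce the search for a near-optimal policy to reward-based RL. For trajectory comparisons, their base algorithm must tolerate reward errors and must already be able to learn from trajectory-level rewards. \citet{zhan24} assume a reward-free oracle that estimates the dynamics. \citet{schlaginhaufen25} obtain $\sqrt T$ regret for additive scores from an RL oracle whose own episodes are not counted in the regret. Here every episode is counted, and the baseline handles only known Markov rewards.

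\citet{chen22unified} bound the regret of PbRL through a variant of the decision-estimation coefficient of \citet{foster21}. They show that it dominates the coefficient of standard RL; we study the reverse comparison. \citet{chen25} separate trajectory-level from per-step feedback using known dynamics and an unknown non-linear reward. Our separation uses a known score and unknown dynamics.

We borrow several tools. The information-theoretic analysis of posterior sampling is due to \citet{russo16}, and we use its decoupling form \citep{zhang22}. Paying regret for information is the idea behind information-directed sampling \citep{russo18}, and planning towards model disagreement appears in \citet{shyam19}. We pass from Bayesian to worst-case regret as in \citet{bubeck15} and \citet{lattimore19}. Comparing a learner's behavior with its behavior in a reference model follows \citet{foster21}. The main new ingredient is the Markov reward constructed in Lemma~\ref{lem:hard}.

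\section{Problem Setup}\label{sec:setup}

\textbf{Notation.} We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. For distributions $p,q$, let $\TV(p,q)=\frac12\sum|p-q|$ and $\Hel^2(p,q)=\frac12\sum(\sqrt p-\sqrt q)^2$. Recall that $\TV^2\le2\Hel^2\le\mathrm{KL}$.

\textbf{RL Model.} The state space $\cS$ and action space $\cA$ are finite, the horizon is $H$, and the initial distribution is known. A \emph{location} is a triple $x=(h,s,a)$. A model $P$ assigns to each location a next-state distribution $P(x)=P(\cdot\mid x)$. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$, and $x_h=(h,s_h,a_h)$. Policies may be randomized and history dependent. We write $P^\pi$ for the law of $\tau$ under policy $\pi$, and $\E^{P,\pi}$ for the corresponding expectation.

\textbf{Trajectory embedding.} The learner knows a map $\phi$ from trajectories to $\mathbb R^d$. The score of a policy is $J_{P,\w}(\pi)=\E^{P,\pi}\langle\phi(\tau),\w\rangle$. We fix a deterministic maximizer $\pi_{P,\w}$ of $J_{P,\w}$.

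\textbf{Preference modeling.} With $\sigma(u)=(1+e^{-u})^{-1}$, trajectory $\tau^1$ is preferred to $\tau^2$ with probability $\sigma(\langle\phi(\tau^1)-\phi(\tau^2),\w^*\rangle)$.

\begin{assumption}\label{ass}
The true model $P^*$ lies in a known finite class $\cP$. Moreover $\|\w^*\|\le W$ and $\|\phi(\tau)\|\le B$ for all $\tau$, with $B,W>0$ known.
\end{assumption}

We call $\phi$ \emph{decomposable} if $\phi(\tau)=\sum_h\phi(x_h,s_{h+1})$, where each term also has norm at most $B$. Throughout,
\[
R=BW,\qquad \kappa=1/\sigma'(2R),\qquad D=\log(e|\cP|),\qquad L=\log(eT|\cA|^H).
\]

\textbf{Objective.} In round $t$ the learner picks $\pi_t^1$ and $\pi_t^2$. It observes independent trajectories $\tau_t^1,\tau_t^2$ and their preference bit $o_t$. Following \citet{pacchiano21}, the regret is
\[
\sum_{t=1}^T\Big(\max_\pi J_{P^*,\w^*}(\pi)-\tfrac12J_{P^*,\w^*}(\pi_t^1)-\tfrac12J_{P^*,\w^*}(\pi_t^2)\Big).
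\]
Let $\Duel(T)$ be the minimax expected regret over all $(P^*,\w^*)$ allowed by Assumption~\ref{ass}.

\textbf{The standard RL baseline.} A \emph{Markov reward} is a function $r(x,s')\in[0,1]$. In standard RL the learner is told $r$, runs one policy per episode, and competes with $\max_\pi\E^{P^*,\pi}\sum_hr(x_h,s_{h+1})$.

\begin{definition}\label{def:C}
Let $\RL(n)$ be the supremum, over Markov rewards $r$, of the minimax expected regret of standard RL on $\cP$ in $n$ episodes. We let $C\ge1$ be any number such that $\RL(n)\le\sqrt{Cn}$ for all $n\le T$.
\end{definition}

Such a $C$ always exists, so this is no restriction on $\cP$. The baseline learner may be tailored to $r$, $n$ and $\cP$.

\section{Preference-Based Learning over an Arbitrary Model Class}\label{sec:upper}

\subsection{Accessible Information}

Let $Q$ be any model, not necessarily in $\cP$. Let $\nu$ be a finitely supported distribution over pairs $(P,\pi)$ with $P\in\cP$. Define
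\[
b(x)=\E_{P\sim\nu}\Hel^2(P(x),Q(x)),\quad I(\pi)=\E^{Q,\pi}\sum_hb(x_h),\quad
U_h(s)=\max_\pi\E^{Q,\pi}\Big[\sum_{h'\ge h}b(x_{h'})\,\Big|\,s_h=s\Big],
\]
where the last process is started from $s$ at step $h$. Thus $b$ measures disagreement among models, and $U$ is the optimal value function for the reward $b$. For $\gamma>0$, the \emph{accessible information} is
\[
\cJ_\nu(\gamma)=\E_{\pi\sim\nu}\Big[I(\pi)+\sum_{h=1}^H\E^{Q,\pi}\big[U_h(s_h)\1\{\gamma U_h(s_h)>1\}\big]\Big].
\]
The first term is what the policies in $\nu$ reveal on their own. The second is what can be learned by abandoning them at states where more than $1/\gamma$ is available.

\subsection{Algorithm and Analysis}

Let $\cW$ be a net of the ball $\{\|\w\|\le W\}$ at scale $W/(T^2(1+R))$, contained in that ball, with $\log|\cW|\le d\log(3T^2(1+R))$. Algorithm~\ref{alg} duels a posterior sample against the greedy policy, and sometimes lets the former take a detour. It never calls the baseline learner.

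\begin{algorithm}[h]
\caption{\textbf{Dueling Posterior Sampling with Detours}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} a prior $\mu_1$ on $\cP\times\cW$. Set $\gamma=\sqrt{H^3CT/D}$.
\FOR{$t=1,\dots,T$}
\STATE Set $Q(x)=\E_{\mu_t}P(x)$ and $\bar\w=\E_{\mu_t}\w$. Let $\nu_t$ be the law of $(P,\pi_{P,\w})$ under $\mu_t$.
\STATE Compute $b$ and $U$ from $(Q,\nu_t)$. Draw a policy $\pi'$ from $\nu_t$.
\STATE With probability $\frac12$ set $\pi_t^1=\pi'$. Otherwise draw $h$ uniformly from $\{1,\dots,H\}$, and let $\pi_t^1$ follow $\pi'$ but switch at step $h$ to the greedy policy for $U$ if $\gamma U_h(s_h)>1$.
\STATE Set $\pi_t^2=\pi_{Q,\bar\w}$, play the duel, and update the posterior to $\mu_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[General embeddings]\label{thm:general}
For every class $\cP$ and every embedding $\phi$,
\[
\Duel(T)\lesssim RH^4(LD)^{3/8}\,C^{3/8}T^{5/8}+d\sqrt{\kappa T\log(3T(1+R))}.
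\]
\end{theorem}

\begin{theorem}[Decomposable embeddings]\label{thm:additive}
For every class $\cP$ and every decomposable $\phi$,
\[
\Duel(T)\lesssim RH^8\sqrt{LD}\,\log(eT)\,\sqrt{CT}+d\sqrt{\kappa T\log(3T(1+R))}.
\]
\end{theorem}

Algorithm~\ref{alg} attains both bounds in Bayesian regret, for every prior. The minimax theorem then gives a learner that attains them in the worst case.

\begin{remark}
If $\RL(n)=\mathcal O(n^\alpha)$ with $\alpha\in[\frac12,1)$, we may take $C=\mathcal O(T^{2\alpha-1})$. The dueling exponent is then at most $\alpha$ for decomposable embeddings and at most $(1+3\alpha)/4<1$ in general. Conversely, standard RL with reward $r$ is simulated by the decomposable instance $\phi=\frac1H\sum_hr$, $\w^*=1$. Hence the worst decomposable embedding with $d=B=W=1$ has $\Duel(T)\ge\RL(2T)/(2H)$.
\end{remark}

\subsection{Regret Analysis: Proof Sketch of Theorems~\ref{thm:general} and~\ref{thm:additive}}

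The danger is that many plausible models $P$ differ from $Q$ along their \emph{own} optimal policies, while little information is accessible. We show that in this situation some Markov reward is hard to learn. For $g_0(x,s')\in[-1,1]$ put
\[
Y_0(P,\pi)=\E^{P,\pi}\sum_h\big\langle P(x_h)-Q(x_h),\,g_0(x_h,\cdot)\big\rangle .
\]

\begin{lemma}[A hard Markov reward]\label{lem:hard}
There is an absolute constant $K$ with the following property. Fix any $Q$, $\nu$ and $g_0$. Let $\Delta\in(0,H]$ and $n\le T$ satisfy $\RL(n)\le n\Delta/200$ and $n\Delta^2\ge H^3$. Suppose that one of the conditions
\[
\text{(i) }\TV(P^\pi,Q^\pi)>20H^{1/4}\Delta^{3/4},\qquad
\text{(ii) }\Hel^2(P^\pi,Q^\pi)>40H\Delta,\qquad
\text{(iii) }Y_0(P,\pi)>2\Delta
\]
holds on the whole support of $\nu$. Then $\cJ_\nu(KH^2n\Delta)\ge1/(KH^3Ln)$.
\end{lemma}

Here is where the power $3/4$ comes from, ignoring factors of $H$ and $L$. Suppose the accessible information is below $1/n$, and each model is $\varepsilon$-far from $Q$ along its own policy. We sample $k\approx n\Delta$ models and add their test functions with random signs. The sum has typical size $\sqrt{k/n}\approx\sqrt\Delta$. After it is normalized to a bounded reward, each sampled model keeps an advantage of about $\varepsilon^2/\sqrt\Delta$. We also charge a toll at informative locations, so that checking the $k$ models one by one costs more than the regret budget $n\Delta$. The baseline learner can then succeed only if $\varepsilon^2/\sqrt\Delta\lesssim\Delta$, that is, $\varepsilon\lesssim\Delta^{3/4}$.

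Applying the lemma at every scale gives a tail bound for
\[
\Psi(P,\pi)=\max\Big\{\Big(\frac{\TV(P^\pi,Q^\pi)}{20H^{1/4}}\Big)^{4/3},\ \frac{\Hel^2(P^\pi,Q^\pi)}{40H},\ \frac{Y_0(P,\pi)}2\Big\}\in[0,H].
\]

\begin{lemma}\label{lem:tail}
Let $\gamma$ be as in Algorithm~\ref{alg}. For any $Q$, $\nu$ and $g_0$, set
$\Theta=K'\big(H^{7/2}\sqrt{CD/T}+H^3\sqrt{LC\cJ_\nu(\gamma)}\big)$, where $K'$ is a large absolute constant. Then $\E_\nu\Psi^{3/4}\le4\Theta^{3/4}$ and $\E_\nu\Psi\le\Theta\log(eT)$.
\end{lemma}

The detours ensure that accessible information is actually collected, so $\sum_t\E\cJ_{\nu_t}(\gamma)\lesssim H^4D$. A general score can detect any difference in total variation, so the regret is governed by $\E\Psi^{3/4}$. For a decomposable score it suffices to control one Bellman test $g_0$ and the squared Hellinger distance, and both are linear in $\Psi$. Appendix~\ref{app:upper} gives the full proofs.

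\section{Lower Bounds: Construction and Analysis}\label{sec:lower}

All instances in this section have two actions, $d=B=W=1$ and $H=\mathcal O(\log T)$, where $T\ge2$. The lower bounds hold even if the learner is told that $\w^*=1$.

\begin{theorem}\label{thm:lower}
For all $1\le C_0\le T$ there are a class with $|\cP|\le32T$ and an embedding such that
\[
\RL(n)\lesssim H\sqrt{C_0n}\quad\text{for every }n\ge1,\qquad\text{and}\qquad\Duel(T)\ge\tfrac18C_0^{3/8}T^{5/8}.
\]
\end{theorem}

For this class we may take $C=\mathcal O(H^2C_0)$. So the first term of Theorem~\ref{thm:general} is tight in both $C$ and $T$, up to powers of $\log T$.

In the construction, a secret key selects one arm and one of many orthogonal directions in which that arm's outcome is slightly biased. Each episode displays a random key, and the learner may spend the episode asking whether it is the secret one. A Markov reward correlates well with only a few directions per arm, so only a few keys are worth asking about. A trajectory score can use the learner's earlier actions to choose the direction, and then every key matters.

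The next result shows that two features of our bounds are needed.

\begin{proposition}\label{prop:needed}
Each of the following is compatible with $\Duel(T)\ge T/2$.
\begin{enumerate}
\item[(a)] $\log|\cP|=\mathcal O(\log T)$, and every reward of the form $r(x)+r'(h,s')$ can be optimized with zero regret. So the baseline must include rewards that depend jointly on $x$ and $s'$.
\item[(b)] $\log|\cS|=\mathcal O(\log T)$, and $\RL(n)\lesssim\sqrt{n\log T}$ for all $n\le T$. So $\log|\cP|$ cannot be dropped from Theorem~\ref{thm:general}, or replaced by a polynomial in $\log|\cS|$.
\end{enumerate}
\end{proposition}

The proofs are in Appendix~\ref{app:lower}.

\section{Discussions and Future Scopes}

We compared dueling RL with standard RL on an arbitrary finite class of dynamics. A $\sqrt T$ guarantee for known Markov rewards yields $\sqrt T$ regret for preferences with additive scores. It yields $T^{5/8}$, and in general nothing better, for preferences with non-Markovian scores. The $\sqrt T$ bounds known for non-Markovian scores on tabular and other structured classes therefore use more than the fact that standard RL is easy there.

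Our results are statistical and concern expected regret. The worst-case learner comes from the minimax theorem, and we make no claim of computational efficiency. We have not optimized the powers of $H$, and we do not know the best power of $\log|\cP|$. It would also be interesting to characterize the classes on which non-Markovian scores keep the $\sqrt T$ rate, and to treat preferences that have no underlying score.

\appendix

\section{Appendix for Section~\ref{sec:upper}}\label{app:upper}

We use the change-of-measure inequalities of Lemma~\ref{lem:tech}, which is proved in Appendix~\ref{app:tech}.

\subsection{Proof of Lemma~\ref{lem:hard}}

In cases (i) and (ii), replace $g_0$ by $0$. Set
\[
\zeta=\frac1{128H^2},\qquad\lambda=\frac1{2HL},\qquad\theta=10^{-6},\qquad k=\Big\lceil\frac{3n\Delta}{\zeta\lambda\theta}\Big\rceil,\qquad\gamma_0=4\lambda k .
\]
The hypothesis gives $n\Delta\ge H^{3/2}\sqrt n\ge H$. Hence $k\lesssim H^3Ln\Delta$ and $\gamma_0\lesssim H^2n\Delta$. Since $\cJ_\nu$ is nondecreasing, it suffices to derive a contradiction from
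\begin{equation}\label{eq:contra}
k\,\cJ_\nu(\gamma_0)\le\Delta/1000 .
\end{equation}
Draw pairs $(P_j,\pi_j)\sim\nu$ and uniform signs $\xi_j$ for $j\le k$, and a uniform index $i\le k$, all independently. We construct a reward from the pairs and the signs, and test the baseline learner on $P_i$.

\textbf{Step 1: the reward.} Let $\eta_j(x)=\Hel^2(P_j(x),Q(x))$. Define the following functions of $(x,s')$:
\[
v_j=P_j-Q,\quad u_j=\sqrt{P_j}-\sqrt Q,\quad \omega=4\sqrt{k\,\E_\nu(\sqrt P-\sqrt Q)^2},\quad g=\clip\Big(\sum_j\xi_ju_j/\omega\Big).
\]
Here $\clip$ is the projection onto $[-1,1]$. Where $\omega=0$ all $u_j$ vanish, and we set $u_j/\omega=0$. Note that $\sum_{s'}\omega(x,s')^2=32k\,b(x)$.

Next we define the toll $c$. Put $\ell=\lambda\sum_j\eta_j$ and $V_{H+1}=0$. For $x=(h,s,a)$, working backwards in $h$, let
\[
m(x)=\ell(x)+\langle Q(x),V_{h+1}\rangle,\qquad c(x)=\min\{1,m(x)\},\qquad V_h(s)=\max_a(m(x)-1)_+ .
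\]
Thus any charge above $1$ is passed back to earlier steps. We have $\ell(x)-c(x)+\langle Q(x),V_{h+1}\rangle\le V_h(s)$. Writing $\bar V=\E_{s_1}V_1(s_1)$ and telescoping gives
\begin{equation}\label{eq:toll}
\E^{Q,\pi}\sum_h\ell(x_h)\le\E^{Q,\pi}\sum_hc(x_h)+\bar V\qquad\text{for every }\pi .
\end{equation}
The reward is
\[
r(x,s')=(g+g_0)(x,s')-\langle Q(x),(g+g_0)(x,\cdot)\rangle-\zeta c(x)\in[-5,4].
\]
Let $J_i(\pi)$ and $J_Q(\pi)$ be its expected totals under $P_i$ and $Q$, and let $J_i^*=\max_\pi J_i(\pi)$. Note that $J_Q(\pi)=-\zeta\E^{Q,\pi}\sum_hc(x_h)$.

\textbf{Step 2: the other models create little toll along $\pi_i$.} Define
\[
O_i=\E^{Q,\pi_i}\sum_{h=1}^H\Big(\lambda\sum_{j\ne i}\eta_j(x_h)+V_h(s_h)\Big)\ge\bar V .
\]
We claim that $\E O_i\le\Delta$. Condition on $i$ and $(P_i,\pi_i)$, and let $F=\sum_j\eta_j-2kb$. Since $e^y\le1+2y$ on $[0,1]$ and $\eta_i\le1$, we have $\E e^{F(x)}\le e$ for every $x$.

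Fix $(h,s)$. Let $Z$ be the optimal value under $Q$, starting from $(h,s)$, for the reward $F$. Every policy gives each trajectory at most $|\cA|^H$ times the probability that the uniform policy does. By Jensen's inequality, $e^{Z/H}$ is thus at most $|\cA|^H$ times the expectation of $\exp(\frac1H\sum_{h'\ge h}F(x_{h'}))$ under the uniform policy. Convexity of the exponential then gives $\E e^{Z/H}\le e|\cA|^H$. Using $y_+\le e^{y-1}$,
\[
\E(\lambda Z-\tfrac12)_+=\lambda H\,\E(Z/H-L)_+\le\lambda H|\cA|^He^{-L}\le\frac1{2n}.
\]
Let $U^\ell$ be the optimal value function under $Q$ for the reward $\ell$. Backward induction shows $V_h\le(U_h^\ell-1)_+$. Also $U_h^\ell(s)\le2\lambda kU_h(s)+\lambda Z$. Therefore
\[
\E V_h(s)\le(2\lambda kU_h(s)-\tfrac12)_++\frac1{2n}\le\frac{\gamma_0}2U_h(s)\1\{\gamma_0U_h(s)>1\}+\frac1{2n}.
\]
The first part of $O_i$ has conditional mean at most $\lambda kI(\pi_i)$. Averaging over $(P_i,\pi_i)$, and using $\gamma_0\le2k$ and \eqref{eq:contra}, we get $\E O_i\le\frac{\gamma_0}2\cJ_\nu(\gamma_0)+\frac H{2n}\le\Delta$.

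\textbf{Step 3: model $P_i$ keeps a share of the bonus $g$.} Put
\[
f_i(x)=\sum_{s'}|v_i|\min\{1,|u_i|/\omega\},\quad G_i=\E^{P_i,\pi_i}\sum_hf_i(x_h),\quad Y_i=\E^{P_i,\pi_i}\sum_h\langle v_i(x_h,\cdot),g(x_h,\cdot)\rangle .
\]
We claim that
\begin{equation}\label{eq:share}
\Pr(Y_i\ge G_i/4)\ge7/32 .
\end{equation}
Condition on $i$, on $(P_i,\pi_i)$ and on $\xi_i=1$. Let $Y_i'$ be the value of $Y_i$ when all other signs are flipped. It has the same law as $Y_i$.

Fix $(x,s')$, and write $y=|u_i|/\omega$ and $N=\sum_{j\ne i}\xi_ju_j/\omega$. The numbers $u_i$ and $v_i$ have the same sign. So the contribution of $(x,s')$ to $Y_i+Y_i'$ is the probability of $x$ under $P_i^{\pi_i}$ times
\[
|v_i|\,\big(\clip(N+y)-\clip(N-y)\big)\ \ge\ |v_i|\min\{1,y\}\,\1\{|N|\le1\}.
\]
Since $\E N^2\le1/16$, the terms with $|N|>1$ carry an expected weight of at most $G_i/16$. By Markov's inequality, $Y_i+Y_i'\ge G_i/2$ with probability at least $7/8$. Hence $Y_i\ge G_i/4$ with conditional probability at least $7/16$, which proves \eqref{eq:share}.

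\textbf{Step 4: model $P_i$ has a good policy.} Let $\beta=(\Delta/H)^{1/4}\le1$. Recall that $u_i^2\le|v_i|=|u_i|(\sqrt{P_i}+\sqrt Q)$. Split the next states according to whether $|u_i|\ge\omega$ for the first bound below, and whether $|u_i|\ge\beta\omega$ for the second. With Cauchy--Schwarz on the remaining states, this gives
\[
\eta_i(x)\le\tfrac12f_i(x)+16k\,b(x),\qquad \TV(P_i(x),Q(x))\le\frac{f_i(x)}{2\beta}+\beta\sqrt{32k\,b(x)} .
\]
Consider the event on which $Y_i\ge G_i/4$, $kI(\pi_i)\le\Delta/8$ and $\zeta O_i\le\Delta/4$. By \eqref{eq:share}, \eqref{eq:contra}, Step 2 and Markov's inequality, its probability is at least $\frac7{32}-\frac8{1000}-\frac1{32}>0.17$. On this event, Lemma~\ref{lem:tech}(d) gives
\begin{equation}\label{eq:dist}
e_i:=\Hel^2(P_i^{\pi_i},Q^{\pi_i})\le2HG_i+8H\Delta,\qquad \TV(P_i^{\pi_i},Q^{\pi_i})\le G_i/\beta+4\beta\sqrt{H\Delta}.
\end{equation}
If $G_i\le16\Delta$, these bounds contradict (ii) and (i), respectively. So $G_i>16\Delta$ in those two cases. In all three cases, therefore, $G_i/8+Y_0(P_i,\pi_i)\ge2\Delta$.

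It remains to subtract the toll. From $c\le m$ and Lemma~\ref{lem:tech}(b), we get $\E^{Q,\pi_i}\sum_hc(x_h)\le4\lambda He_i+O_i$. By Lemma~\ref{lem:tech}(a), $\lambda\le\frac12$ and \eqref{eq:dist},
\[
\zeta\,\E^{P_i,\pi_i}\sum_hc(x_h)\le\zeta(8He_i+2O_i)\le G_i/8+\Delta .
\]
Thus $J_i(\pi_i)\ge Y_i+Y_0(P_i,\pi_i)-G_i/8-\Delta\ge\Delta$ on the event. We have shown that
\begin{equation}\label{eq:good}
\Pr(J_i^*\ge\Delta)\ge0.17 .
\end{equation}

\textbf{Step 5: the baseline learner has large regret.} Take the minimax $n$-episode learner for the Markov reward $(r+5)/9$. In units of $r$, its expected regret on $P_i$ is at most $9\,\RL(n)\le0.045\,n\Delta$.

Run this learner on $Q$ instead, and call its policies $\pi^{(1)},\pi^{(2)},\dots$ This run is independent of $i$. Let $n'$ be the first $t$ with $-\sum_{t'\le t}J_Q(\pi^{(t')})>n\Delta$, and let $n'=n$ if there is none. Each episode adds at most $\zeta H\le n\Delta$ to this sum, so the sum is at most $2n\Delta$ at time $n'$. By \eqref{eq:toll} and $\E\bar V\le\Delta$,
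\begin{equation}\label{eq:info}
\E\sum_{t\le n'}\E^{Q,\pi^{(t)}}\sum_h\eta_i(x_h)\le\frac{2n\Delta+n\zeta\,\E\bar V}{\zeta\lambda k}\le\theta .
\end{equation}
The total reward of a trajectory lies in an interval of length $9H$. Lemma~\ref{lem:tech}(c), Cauchy--Schwarz and \eqref{eq:info} yield
\[
\E\sum_{t\le n'}|J_i(\pi^{(t)})-J_Q(\pi^{(t)})|\le9H\sqrt{2Hn\theta}\le0.013\,n\Delta .
\]
So this sum exceeds $n\Delta/2$ with probability at most $0.026$. By the definition of $n'$, we always have $\sum_{t\le n'}(\Delta-J_Q(\pi^{(t)}))\ge n\Delta$. Together with \eqref{eq:good}, this shows that the event
\[
\sum_{t\le n'}\big(J_i^*-J_i(\pi^{(t)})\big)\ge n\Delta/2
\]
has probability at least $0.144$ when the learner runs on $Q$.

By Lemma~\ref{lem:tech}(e), \eqref{eq:info} and concavity, running the learner on $P_i$ lowers this probability by at most $3\theta^{1/3}=0.03$. Episodes after $n'$ contribute nonnegative regret. The expected regret on $P_i$ is therefore at least $0.057\,n\Delta$, a contradiction. \qed

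\subsection{Proof of Lemma~\ref{lem:tail}}

We show that $\nu(\Psi>\Delta)\le\Theta/\Delta$ for all $\Delta>0$. This is trivial unless $\Theta\le\Delta\le H$. In that range put $n=\lceil200^2H^3C/\Delta^2\rceil\lesssim H^3C/\Delta^2$. If $K'\ge200$ then $n\le T$, and $(n,\Delta)$ satisfies the hypotheses of Lemma~\ref{lem:hard}.

Let $p>0$ be the $\nu$-probability of one of the conditions (i)--(iii), and let $\nu'$ be $\nu$ conditioned on it. The functions $b,I,U$ of $(Q,\nu')$ are at most $1/p$ times those of $(Q,\nu)$. Also $\nu'\le\nu/p$. Hence $\cJ_{\nu'}(p\gamma)\le\cJ_\nu(\gamma)/p^2$. By Lemma~\ref{lem:hard}, either $p\gamma<KH^2n\Delta$ or $p^2\le KH^3Ln\cJ_\nu(\gamma)$. In both cases $p\le\Theta/(3\Delta)$ for large enough $K'$. A union bound over the three conditions proves the tail bound.

Integrating it gives $\E\Psi^{3/4}\le\int_0^\infty\min\{1,\Theta y^{-4/3}\}\,dy=4\Theta^{3/4}$. Since $\Theta\ge H/T$, it also gives $\E\Psi\le\int_0^H\min\{1,\Theta/y\}\,dy\le\Theta\log(eT)$. \qed

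\subsection{Information Collected in One Round}

Fix a prior and condition on the history before round $t$. The truth $(P,\w)$ has law $\mu_t$ and is independent of the algorithm's random choices in this round. The data of the round consist of those choices, the two trajectories and $o_t$. Let $i_t$ and $j_t$ be the mutual information of these data with $P$ and with $\w$, respectively. The chain rule gives
\begin{equation}\label{eq:chain}
\sum_t\E i_t\le D,\qquad\sum_t\E j_t\le\log|\cW| .
\end{equation}
Write $\cJ_t=\cJ_{\nu_t}(\gamma)$, $\delta(\pi)=\E_P\TV(P^\pi,Q^\pi)$ and $\delta_t=\E[\delta(\pi_t^1)+\delta(\pi_t^2)]$. Define also
\[
X_t=\E\,|\langle\w-\bar\w,\phi(\tau)-\phi(\tau')\rangle|,
\]
where, given $(P,\w)$, the trajectories $\tau\sim Q^{\pi_{P,\w}}$ and $\tau'\sim Q^{\pi_t^2}$ are independent.

\begin{lemma}\label{lem:info}
$\cJ_t\le192H^4i_t$, \ $\delta_t\le8H\sqrt{i_t}$, \ and \ $X_t\le\sqrt{80\kappa d\,j_t}+8R\delta_t$.
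\end{lemma}

\begin{proof}
Fix a policy $\pi$ and a model $P'$. Put $u(x)=\E_P\Hel^2(P(x),P'(x))$ and $e=\E_P\Hel^2(P^\pi,P'^\pi)$. Convexity gives $\Hel^2(Q(x),P'(x))\le u(x)$, and hence $b\le4u$. Parts (b), (c) and (a) of Lemma~\ref{lem:tech} give in turn
\[
\E^{P',\pi}u(x_h)\le4e,\qquad\Hel^2(Q^\pi,P'^\pi)\le4H^2e,\qquad\E^{Q,\pi}b(x_h)\le32e+16H^2e\le48H^2e .
\]
Now draw $P'$ from the posterior. Let $\iota(\pi)$ be the mutual information between $P$ and a trajectory of $\pi$. The triangle inequality through the mixture $\E_PP^\pi$ gives $\E e\le2\iota(\pi)$. Therefore $I(\pi)\le96H^3\iota(\pi)$ and $\delta(\pi)\le4H\sqrt{\iota(\pi)}$. Both $\E\iota(\pi_t^1)$ and $\iota(\pi_t^2)$ are at most $i_t$, and the detour rule gives $\E I(\pi_t^1)\ge\cJ_t/(2H)$. The first two claims follow.

For the third, generate $\tau$ and $\tau'$ in an independent posterior sample $P'$ instead of $Q$. This changes $X_t$ by at most $4R\,\E[\delta(\pi')+\delta(\pi_t^2)]\le8R\delta_t$. The vector $z=\phi(\tau)-\phi(\tau')$ now has the law of the observed feature difference in a round where the coin selects $\pi_t^1=\pi'$. Let $\Sigma=\E zz^\top$, and let $z'$ be a copy of $z$ independent of $\w$. By Cauchy--Schwarz,
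\[
\E|\langle\w-\bar\w,z\rangle|\le\sqrt{\E z^\top\Sigma^\dagger z}\,\sqrt{\E\|\w-\bar\w\|_\Sigma^2}\le\sqrt{d\,\E\langle\w-\bar\w,z'\rangle^2}.
\]
On $[-2R,2R]$, the function $\psi(y)=\arcsin\sqrt{\sigma(y)}$ has derivative at least $1/(2\sqrt\kappa)$. So for $y,y'$ in this interval,
\[
\Hel^2\big(\mathrm{Ber}(\sigma(y)),\mathrm{Ber}(\sigma(y'))\big)=1-\cos(\psi(y)-\psi(y'))\ge(y-y')^2/(20\kappa).
\]
Take $y=\langle\w,z'\rangle$. Let $\sigma(y')$ be the predictive probability that $o_t=1$, given the policies and trajectories that produced $z'$. Since the mean minimizes squared error, $\E\langle\w-\bar\w,z'\rangle^2\le\E(y-y')^2$.

Apply Lemma~\ref{lem:tech}(b) to the law of the data given $\w$ and to its unconditional law, both given this outcome of the coin. Together with $2\Hel^2\le\mathrm{KL}$, it bounds $\E(y-y')^2$ by $40\kappa$ times the information about $\w$ in such a round. That information is at most $2j_t$.
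\end{proof}

\subsection{Proofs of Theorems~\ref{thm:general} and~\ref{thm:additive}}

\textbf{Instantaneous regret.} We continue to condition on the past. Abbreviate $\pi=\pi_{P,\w}$, and set
\[
v=\E J_{P,\w}(\pi),\qquad v_1=\E J_{Q,\bar\w}(\pi),\qquad v_2=J_{Q,\bar\w}(\pi_t^2)\ge v_1 .
\]
Any fixed policy $\tilde\pi$ satisfies $\E J_{P,\w}(\tilde\pi)\ge J_{Q,\bar\w}(\tilde\pi)-2R\delta(\tilde\pi)$. The policy $\pi'$ has the same law as $\pi$. Under $Q$, a switch occurs with probability at most $\gamma\cJ_t/(2H)$. So the expected regret of round $t$ is at most
\begin{equation}\label{eq:inst}
(v-v_1)+R\gamma\cJ_t/H+R\delta_t .
\end{equation}
Define $\epsilon(\tau)=\langle\w-\bar\w,\phi(\tau)-\E^{Q,\pi_t^2}\phi\rangle$. Its centering term has mean zero over $\w$. Moreover $|\epsilon|\le4R$ and $\E\,\E^{Q,\pi}|\epsilon|\le X_t$.

\textbf{General embeddings.} Take $g_0=0$ in the definition of $\Psi$. Then
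\begin{equation}\label{eq:gen}
v-v_1=\E[J_{P,\w}(\pi)-J_{Q,\w}(\pi)]+\E\,\E^{Q,\pi}\epsilon\le40RH^{1/4}\,\E\Psi^{3/4}+X_t .
\end{equation}

\textbf{Decomposable embeddings.} Let $\bar r(x,s')=\langle\phi(x,s'),\bar\w\rangle$, and let $V^*$ be its optimal value function under $Q$. For $x=(h,s,a)$ take
\[
g_0(x,s')=\frac{\bar r(x,s')+V^*_{h+1}(s')}{HR}\in[-1,1],\qquad A(x)=V^*_h(s)-HR\langle Q(x),g_0(x,\cdot)\rangle\in[0,2HR].
\]
Telescoping gives $J_{P,\bar\w}(\pi)-v_2=HR\,Y_0(P,\pi)-\E^{P,\pi}\sum_hA(x_h)$. The same identity holds with $Q$ in place of $P$, and then $Y_0=0$. Write $\bar A=\E\,\E^{P,\pi}\sum_hA(x_h)$ and $\bar e=\E\,\Hel^2(P^\pi,Q^\pi)$. Applying Lemma~\ref{lem:tech}(a) to $\sum_hA(x_h)$ and to $|\epsilon|$, we obtain
\[
v_2-v_1\le2\bar A+8H^2R\bar e,\qquad v-v_2\le HR\,\E Y_0-\bar A+2X_t+16R\bar e .
\]
Optimality of $\pi$ gives $v\ge\E J_{P,\w}(\pi_t^2)\ge v_2-2R\delta_t$. The second inequality therefore implies $\bar A\le HR\,\E Y_0+2X_t+16R\bar e+2R\delta_t$. Add the two inequalities, and use $Y_0\le2\Psi$ and $\bar e\le40H\,\E\Psi$, to get
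\begin{equation}\label{eq:dec}
v-v_1\lesssim RH^3\,\E\Psi+X_t+R\delta_t .
\end{equation}

\textbf{Summing over rounds.} Put $\varrho=H^5\sqrt{LCD/T}$, and let $\Theta_t$ be the quantity of Lemma~\ref{lem:tail} in round $t$. Lemma~\ref{lem:info}, \eqref{eq:chain} and Cauchy--Schwarz give
\[
\sum_t\E\big[\Theta_t+\gamma\cJ_t/H+\delta_t\big]\lesssim T\varrho,\qquad\sum_t\E X_t\lesssim\sqrt{\kappa dT\log|\cW|}+RT\varrho .
\]
By \eqref{eq:inst}, \eqref{eq:gen}, Lemma~\ref{lem:tail} and concavity, the Bayesian regret is at most a constant times
\[
RH^{1/4}T\varrho^{3/4}+RT\varrho+\sqrt{\kappa dT\log|\cW|}.
\]
If $\varrho\le1$, this is the bound of Theorem~\ref{thm:general}. If $\varrho>1$, that bound holds because the regret never exceeds $2RT$. Using \eqref{eq:dec} in place of \eqref{eq:gen} gives $RH^3T\varrho\log(eT)+\sqrt{\kappa dT\log|\cW|}$, which is the bound of Theorem~\ref{thm:additive}.

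\textbf{From Bayesian to worst-case regret.} There are finitely many deterministic learners that play deterministic policies, and Algorithm~\ref{alg} is a mixture of them. By von Neumann's minimax theorem, a single randomized learner attains the bound on every element of $\cP\times\cW$.

Finally, replace $\w^*$ by its nearest point in $\cW$. Each preference probability changes by at most $1/(2T^2)$, and each score by at most $R/T^2$. So the expected regret changes by at most $3R$, which both bounds absorb. \qed

\section{Appendix for Section~\ref{sec:lower}}\label{app:lower}

For $M$ a power of two, let $\mathcal Y_M=\{\pm1\}\times\{0,1\}^{\log_2M}$. For $j\in\{0,1\}^{\log_2M}$, let $\chi_j(y_0,y')=y_0(-1)^{\langle j,y'\rangle}$. Under the uniform law on $\mathcal Y_M$, these $M$ functions have mean zero and are orthonormal. So for any $r:\mathcal Y_M\to[0,1]$, the coefficients $\hat r(j)=\E[r\chi_j]$ satisfy $\sum_j\hat r(j)^2\le1$.

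\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{The class.} Let $\varepsilon=\frac12(C_0/T)^{3/8}$. Choose powers of two $m\in[16T\varepsilon^2,32T\varepsilon^2]$ and $M\in[1/\varepsilon,2/\varepsilon]$. A \emph{key} is a pair $k=(i,j)$, consisting of one of $m$ arms and one of $M$ directions. The number of keys is $N=mM\in[16T\varepsilon,64T\varepsilon]$, so $8\le N\le32T$ and $N^2\ge T$. Let $H=\log_2N+2$.

There is one model $P_k$ for each key $k=(i,j)$. The initial state displays a uniformly random key $u$. The first action is either \emph{ask} or \emph{play}.
\begin{itemize}
\item After \emph{ask}, the process waits in a state that records $u$. The final state is \textsc{yes} if $u=k$, and \textsc{no} otherwise.
\item After \emph{play}, the process moves to a single hub state. The next $\log_2M$ actions spell a direction $j'$ and leave the state unchanged. The following $\log_2m$ actions spell an arm $i'$, which the state records. Whatever the last action, the final state $y\in\mathcal Y_M$ has density $1+\varepsilon\1\{i'=i\}\chi_j(y)$ with respect to the uniform law.
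\end{itemize}
Set $\phi(\tau)=-1$ after \emph{ask} and $\phi(\tau)=\chi_{j'}(y)$ after \emph{play}. Let $Q$ be the model in which the answer is always \textsc{no} and $y$ is always uniform.

\textbf{Dueling RL is hard.} Under $P_k$, playing $(i',j')$ has mean score $\varepsilon\1\{(i',j')=k\}$. Among the $2T$ episodes, let $n_{\rm ask}$ count those that ask and $n_k$ those that play $k$. The expected regret equals $\frac12\E[n_{\rm ask}+\varepsilon(2T-n_k)]$.

Let $E_k$ be the event that $k$ is not among the first $N/8$ keys asked about, and that either $n_{\rm ask}>N/8$ or $n_k\le T$. Under $Q$ and for a uniformly random $k$, its probability is at least $1-\frac18-\frac1N\ge\frac34$.

Let $Q_k$ have the biased arm of $P_k$ but always answer \textsc{no}. Each pull of that arm contributes $-\frac12\log(1-\varepsilon^2)\le\varepsilon^2$ to the KL divergence between the runs on $Q$ and on $Q_k$. The preference bits contribute nothing. By Pinsker's inequality, the total variation between these runs is at most $\sqrt{T\varepsilon^2/m}\le\frac14$ on average over $k$.

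The runs on $Q_k$ and $P_k$ can be coupled until $k$ is asked about, and at that moment $E_k$ is already decided. So $E_k$ has average probability at least $\frac12$ under $P_k$. On $E_k$ we have $n_{\rm ask}+\varepsilon(2T-n_k)\ge\min\{N/8,\varepsilon T\}=\varepsilon T$. Hence $\Duel(T)\ge\varepsilon T/4$, as claimed.

\textbf{Standard RL is easy.} Fix a Markov reward and a number of episodes $n$. If $n>N^2$, ask until \textsc{yes} appears and then act optimally. The regret is at most $HN\le H\sqrt n$. From now on assume $n\le N^2$. We account for regret conditionally on each episode's displayed key. Episodes that display the true key cost at most $Hn/N\le H\sqrt n$ in total, so we consider only the others.

A \emph{route} $z=(i',a)$ is an arm together with a last action. Let $r_z(y)$ be its last-step reward. For a key $k=(i,j)$ put $w(k)=\varepsilon\max_a|\hat r_{(i,a)}(j)|\le\varepsilon$. From any initial state $u\ne k$, the values of a policy under $P_k$ and under $Q$ differ by at most $w(k)$.

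Let $\Delta=\sqrt{C_0/\min\{n,T\}}$, and call $k$ \emph{heavy} if $w(k)>\Delta$. Since $\sum_kw(k)^2\le2m\varepsilon^2$, the number of heavy keys is at most
\[
2m\varepsilon^2/\Delta^2\le4\min\{n,T\}\sqrt{C_0/T}\le4\sqrt{C_0n}.
\]
The learner asks about each heavy key the first time it is displayed, at a total cost of at most $4H\sqrt{C_0n}$. After a \textsc{yes} it acts optimally. In all other episodes it follows a default rule, which we now describe.

\emph{Case $n\le T$.} The default is the optimal policy of $Q$. If the true key is not heavy, this costs at most $2n\Delta=2\sqrt{C_0n}$. If it is heavy, it is displayed after $N$ episodes on average. The cost is then at most $2\varepsilon\min\{n,N\}\le2\sqrt{\varepsilon^2Nn}\le2\sqrt{8C_0n}$.

\emph{Case $T<n\le N^2$.} Under $Q$, let $\alpha_u$ be the best value of asking at $u$. The hub forgets $u$, so the best value of playing route $z$ at $u$ has the form $p_u+q_z$. Let $q^*=\max_zq_z$. Call $z$ \emph{plausible} if $q_z\ge q^*-2\Delta$, and call $u$ \emph{open} if $p_u+q^*\ge\alpha_u-\Delta$.

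The default asks at initial states that are not open. At open ones it plays the plausible routes, until each has been played $\lceil32\varepsilon^{-2}\log N\rceil$ times. It then estimates the mean of every $\chi_j$ on every plausible route. If some estimate exceeds $\varepsilon/2$, it acts optimally for the corresponding key from then on. Otherwise it acts optimally for $Q$. By Hoeffding's inequality, all estimates have error below $\varepsilon/2$ except with probability $4N^{-3}$, and that failure costs at most $4Hn/N^3\le H$.

Suppose the true key is not heavy. Then asking is optimal at states that are not open, and the best route is plausible. Each exploratory episode costs at most $4\Delta$, for a total of $\mathcal O(m\varepsilon^{-2}\Delta\log N)=\mathcal O(H\sqrt{C_0T})$. After correct estimation, either the key has been found or no plausible route is biased. In both cases the default is optimal.

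Suppose the true key is heavy. Until it is displayed, each default episode costs at most $3\Delta+2\varepsilon\le8\varepsilon$. The expected total is at most $8\varepsilon N\lesssim\sqrt{C_0T}$.

In every case the regret is $\mathcal O(H\sqrt{C_0n})$. \qed

\subsection{Proof of Proposition~\ref{prop:needed}}

(a) The first $H-2$ actions select one of $2^{H-2}\in[4T,8T]$ leaves. Step $H-1$ appends a fair sign $y$ to the state. The final state is a sign $y'$, which equals $y$ at one special leaf and is an independent fair sign at all others. There is one model for each choice of special leaf. Under any policy, the law of each $x_h$ and of each $s_{h+1}$ is the same in all models. So every reward of the stated form has a policy that is optimal for all models.

Take $\phi=yy'$. Its mean is $1$ at the special leaf and $0$ elsewhere. A uniformly random special leaf is missed in all $2T$ episodes with probability at least $\frac12$. Hence $\Duel(T)\ge T/2$.

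(b) Let $M\in[8T^2,16T^2]$ be a power of two, and identify directions with elements of the field $\mathbb F_M$. There is one model for each polynomial $f$ of degree less than $2T$ over $\mathbb F_M$. The initial state $u\in\mathbb F_M$ is uniform. It stays fixed while $H-1=\log_2M$ actions spell a direction $j$. The final state $y\in\mathcal Y_M$ has density $1+\chi_{f(u)}(y)$.

Take $\phi=\chi_j(y)$, whose mean is $\1\{j=f(u)\}$. The values of a uniformly random $f$ at any $2T$ distinct points are independent and uniform. So each episode has expected score at most $(2T+1)/M\le\frac12$, while the optimal score is $1$. Hence $\Duel(T)\ge T/2$.

Now fix a Markov reward. Only its last step involves the unknown model, and the earlier actions can be chosen greedily. Let $F(u,j)=\max_a|\hat r_{(u,a)}(j)|$, so that $\sum_jF(u,j)^2\le2$. Call $f$ heavy if $\E_uF(u,f(u))>T^{-1/2}$. We bound the number $l$ of heavy polynomials as in the Johnson bound of coding theory. Two distinct polynomials agree on at most a $1/(4T)$ fraction of points. Apply Cauchy--Schwarz to $F$ and the sum of the indicators of the $l$ graphs. This gives $l^2/T\le2(l+l^2/(4T))$, so $l\le4T$.

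If $f$ is not heavy, the policy that is optimal for uniform $y$ is $2T^{-1/2}$-optimal. Since $y$ does not depend on the actions, each episode reveals the reward of every policy. Run exponential weights over this policy and the optimal policies of the heavy polynomials. The regret is $\mathcal O(\sqrt{n\log T})+2n/\sqrt T$, which is $\mathcal O(\sqrt{n\log T})$ for $n\le T$. \qed

\section{Miscellaneous Technical Lemmas}\label{app:tech}

Inequalities of the following kind are standard; see \citet{foster21}. We include the proofs for completeness.

\begin{lemma}\label{lem:tech}
Let $p,q$ be distributions, $P,Q$ models and $\pi$ a policy. Write $\eta(x)=\Hel^2(P(x),Q(x))$.
\begin{enumerate}
\item[(a)] If $0\le F\le c$, then $\E_pF\le2\E_qF+4c\,\Hel^2(p,q)$.
\item[(b)] If $p,q$ are laws of a pair $(X,Y)$, then $\E_{X\sim q}\Hel^2(p_{Y|X},q_{Y|X})\le4\Hel^2(p,q)$. In particular, $\E^{Q,\pi}\eta(x_h)\le4\Hel^2(P^\pi,Q^\pi)$.
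\item[(c)] $\TV(P^\pi,Q^\pi)\le\E^{Q,\pi}\sum_h\TV(P(x_h),Q(x_h))$ and $\Hel^2(P^\pi,Q^\pi)\le H\,\E^{Q,\pi}\sum_h\eta(x_h)$.
\item[(d)] Let $f_1,f_2\ge0$ and $S=\E^{P,\pi}\sum_hf_1(x_h)+\E^{Q,\pi}\sum_hf_2(x_h)$. If $\TV(P(x),Q(x))\le f_1(x)+f_2(x)$ for all $x$, then $\TV(P^\pi,Q^\pi)\le2S$. If $\eta\le f_1+f_2$, then $\Hel^2(P^\pi,Q^\pi)\le4HS$.
\item[(e)] Run a learner until a bounded stopping time, and let $\Lambda$ be the sum of $\eta(x)$ over all transitions taken. The laws of the run under $P$ and under $Q$ are within total variation $3(\E_Q\Lambda)^{1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $p\le2q+2(\sqrt p-\sqrt q)^2$ pointwise.

(b) The left side equals $\Hel^2(q_Xp_{Y|X},q)$. Moreover $\Hel(q_Xp_{Y|X},p)=\Hel(q_X,p_X)\le\Hel(p,q)$. Apply the triangle inequality. For the special case, let $X$ be the history up to $x_h$ and $Y=s_{h+1}$.

(c) Consider the hybrid models that use $Q$ for the first $h$ steps and $P$ afterwards. Consecutive hybrids are at total variation $\E^{Q,\pi}\TV(P(x_h),Q(x_h))$ and at squared Hellinger distance $\E^{Q,\pi}\eta(x_h)$. Apply the triangle inequality, followed by Cauchy--Schwarz in the second case.

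(d) Let $\tilde P(x)=Q(x)$ where $f_1(x)\ge f_2(x)$, and $\tilde P(x)=P(x)$ elsewhere. At each location, the relevant divergence is at most $2f_1$ between $P$ and $\tilde P$, and at most $2f_2$ between $\tilde P$ and $Q$. Apply (c) to both pairs, with expectations under $P$ and $Q$ respectively, and use the triangle inequality.

(e) Fix $u\in(0,1]$. Consider the process that uses $P$ at a transition if the running sum of $\eta$, including that transition, is at most $u$, and uses $Q$ otherwise. Its affinity $1-\Hel^2$ with the run under $Q$ is at least $1-u$. This follows by backward induction on the steps, since $(1-\eta)(1-(u'-\eta))\ge1-u'$ whenever the remaining budget $u'$ is at least $\eta$. The process agrees with the run under $P$ on $\{\Lambda\le u\}$. So every event $E$ satisfies
\[
\Pr\nolimits_P(E)\ge\Pr\nolimits_Q(E)-\Pr\nolimits_Q(\Lambda>u)-\sqrt{2u}.
\]
Use Markov's inequality with $u=(\E_Q\Lambda)^{2/3}$. The cases $\E_Q\Lambda=0$ and $\E_Q\Lambda>1$ are immediate.
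\end{proof}

\end{document}
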